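# The Price of Group Identification without Adaptive Weights in Convex Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized least squares can remove predictors and merge those whose coefficients are equal in magnitude. The PACS procedure does both consistently, using weights computed from the response. We study what is lost when the shape of the penalty may depend only on the design. For a full column rank design with $p$ predictors and Gaussian errors, call the *price* the smallest estimation error at which some finite convex penalty, tuned in any way, identifies the structure of all sufficiently separated coefficient vectors. We show that the price is the greatest length of a path of orthogonal projections onto the PACS hyperplanes, up to logarithmic factors in $p$ and the condition number and an additive $O(\sqrt p)$. It is $e^{\Theta(p)}$ for every non-orthogonal stationary correlation structure with spectral density bounded away from zero and infinity, whereas adaptive PACS has error $O(\sqrt p)$. For independent Gaussian predictors with $n\ge 2p$ observations there is a threshold near $p=n^{1/4}$. If $p=o(n^{1/4})$, the price is $p^{3/2}$ up to logarithmic factors, and OSCAR attains it. If $p/(n^{1/4}\log n)\to\infty$, the price exceeds every power of $n$. Both statements hold with probability tending to one.

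KEY WORDS: Adaptive weights; Convex penalty; Correlation; Group identification; Lower bound; OSCAR; Products of projections.

## 1 Introduction

A regression model is easier to interpret when irrelevant predictors are dropped and predictors with a common effect are combined. Convex penalties are attractive for this purpose, because one optimization returns both the structure and the estimates.

Consider the model
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $X$ is an $n\times p$ matrix of rank $p\ge2$ whose columns $\mathbf x_1,\dots,\mathbf x_p$ have unit length. We measure $\beta$ in units of $\sigma$, so that $\sigma=1$. Writing $|\cdot|$ for the Euclidean norm, we study
$$\hat\beta=\arg\min_b\ \tfrac12|\mathbf y-Xb|^2+\lambda f(b),\tag{1}$$
where $f:\mathbb R^p\to\mathbb R$ is convex and $\lambda\ge0$.

Let $\mathcal M$ be the set of $p^2$ contrasts $e_j$ and $e_k\pm e_j$, $j<k$. The pairwise absolute clustering and sparsity penalty (PACS, Sharma et al., 2010) is $f(b)=\sum_{\alpha\in\mathcal M}w_\alpha|\alpha^Tb|$. It includes OSCAR (Bondell and Reich, 2008). Sharma et al. propose two weighting schemes based on the correlations of the predictors, and an adaptive scheme based on an initial estimate. They prove an oracle property, for fixed $p$, only with adaptive weights. This leaves open how much can be achieved from knowledge of the correlations alone.

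Existing theory of structure recovery mostly starts from a given penalty. Zhao and Yu (2006) and Zou (2006) showed that the LASSO requires an irrepresentable condition. Bogdan et al. (2022) found the corresponding condition for SLOPE, and Graczyk et al. (2023) found it for polyhedral gauges, including PACS. Hejný et al. (2024) derived limiting recovery probabilities and repaired the fused LASSO for uncorrelated predictors by changing its weights. The last two papers also use thresholding or a second stage to avoid the irrepresentable condition. These results do not say how well the best penalty for a given design performs.

Lower bounds for classes of convex penalties have mainly concerned risk. Celentano and Montanari (2022) and Tan et al. (2026) obtained such bounds for symmetric or separable penalties under random designs. Bellec (2018) showed that a seminorm must be large enough to suppress noise and then incurs bias at large signals. Our lower bound uses the same conflict, and shows that it compounds across the contrasts in $\mathcal M$.

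Our geometric tool comes from the study of infinite matrix products. Beyn and Elsner (1997) and Vladimirov et al. (2000) related trajectories of bounded variation to norms that decrease in proportion to each step. Güntürk and Thao (2019) proved, with an effective constant, that trajectories of projections onto finitely many subspaces of Euclidean space have finite length. We show that this length governs group identification, and we estimate it for statistical designs.

Section 2 defines the price of group identification and the path length penalty. Section 3 shows that this penalty is nearly optimal for every design. Section 4 treats correlated and independent predictors, Section 5 evaluates the bounds in an example, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 The Price of Group Identification

### 2.1 Formulation

Let $C=X^TX$ and $\Theta=C^{-1}$, and let $\kappa$ be the condition number of $C$. Since $C$ has unit diagonal, its eigenvalues lie in $[1/\kappa,\kappa]$. Put
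$$\langle b,c\rangle=b^TCc,\qquad \|b\|=|Xb|.$$
Distances, projections and subgradients in $\mathbb R^p$ refer to this inner product.

The *structure* of $b$ is $\mathcal A(b)=\{\alpha\in\mathcal M:\alpha^Tb\ne0\}$. Its *gap* is the minimum of $|\alpha^Tb|$ over $\mathcal A(b)$, with $\operatorname{gap}(0)=\infty$.

**Definition.** The *price* $R(X)$ is the infimum of the numbers $R$ for which there are a finite convex $f$, a number $0<\Delta<\infty$ and a tuning rule $\lambda=\lambda(\mathbf y,\beta)\ge0$ such that
$$\Pr\nolimits_\beta\{\mathcal A(\hat\beta)=\mathcal A(\beta),\ \|\hat\beta-\beta\|\le R\}\ge\tfrac34\quad\text{whenever }\operatorname{gap}(\beta)\ge\Delta.\tag{2}$$

The penalty may depend on $X$ in any way, and $\Delta$ may be arbitrarily large. The tuning rule may use the response and even the true coefficients, so BIC and cross-validation are covered. Only the function $f$ must be fixed in advance.

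### 2.2 The Path Length Penalty

Let $\mathcal H$ be the family of hyperplanes $H_\alpha=\{b:\alpha^Tb=0\}$, $\alpha\in\mathcal M$, and let $\Pi_H$ denote projection onto $H$. A *path* from $b$ is a finite sequence $u_0=b$, $u_i=\Pi_{H_i}u_{i-1}$, with arbitrary $H_i\in\mathcal H$. Each step is a least squares refit under one constraint. Define
$$N(b)=\sup_{\text{paths from }b}\ \sum_i\|u_i-u_{i-1}\|,\qquad \Lambda=\sup_{\|b\|=1}N(b).$$
The property that matters for a penalty is the descent inequality
$$f(b)\ge f(\Pi_Hb)+\operatorname{dist}(b,H)\qquad\text{for all }b\in\mathbb R^p,\ H\in\mathcal H.\tag{3}$$

**Theorem 1.** *$N$ is a norm, and it is the smallest nonnegative function satisfying (3). Moreover $\Lambda\le(36\sqrt\kappa)^p$.*

The first sentence is the construction from the work on matrix products cited above. The point of the theorem is the bound, which is only exponential in $p$ although there are $p^2$ hyperplanes.

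### 2.3 Data Adaptive Weights

For comparison we record a simple finite-sample version of the oracle property of Sharma et al. (2010). Its gap condition is not optimized. Let $\tilde\beta$ be the ordinary least squares estimate and put $B=\sqrt p+3$.

**Proposition 1.** *Use the PACS weights $w_\alpha=1/|\alpha^T\tilde\beta|$ and $\lambda=\sqrt{2\kappa}\,B(B+1)$. If $\operatorname{gap}(\beta)\ge2\kappa p^2(B+1)^2$, then with probability at least $0.98$ we have $\mathcal A(\hat\beta)=\mathcal A(\beta)$ and $\|\hat\beta-\beta\|\le\sqrt p+4$.*

## 3 Optimality Properties

Put $\ell=4\log_2(64p\kappa^2)$.

**Theorem 2.** *For every design as in Section 1, the following hold.*

*(a) The price satisfies*
$$\frac{\Lambda}{\ell}-\sqrt p-3\ \le\ R(X)\ \le\ 4\Lambda\sqrt{\log 2p}.$$
*The upper bound is achieved by $f=N$, $\lambda=2\sqrt{\log2p}$ and $\Delta=6\Lambda\sqrt{\kappa\log2p}$.*

*(b) Suppose that $f$ is a norm, $\lambda$ is a constant, and $\Pr_\beta\{\mathcal A(\hat\beta)=\mathcal A(\beta)\}\ge3/4$ whenever $\operatorname{gap}(\beta)\ge\Delta>0$. Then $\Delta+1\ge\Lambda/(\ell\sqrt{p\kappa})$.*

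Part (b) places no requirement on estimation error. It therefore still applies if the selected model is refitted.

**Remark 1.** For fixed $p$, consistent identification needs neither adaptive weights nor an irrepresentable condition. Suppose that $\kappa$ stays bounded and the gap grows like $\sqrt n$, which is the usual asymptotic setting in our scaling. By Theorem 1 and Lemma 1 of the Appendix, the penalty $N$ identifies every structure with probability tending to one if $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. For identification, the benefit of adaptive weights lies in the dependence on $p$.

## 4 Correlated and Independent Predictors

### 4.1 A Computable Lower Bound

Order the predictors in any way. For $k>i$, let $\phi_{ik}$ be the coefficient of $\mathbf x_k$ in the least squares regression of $\mathbf x_i$ on $\mathbf x_{i+1},\dots,\mathbf x_p$. Let $\nu_i$ be the length of the residual, so that $\kappa^{-1/2}\le\nu_i\le1$ and $\nu_p=1$. Let $s_k$ be the sign of $\phi_{k-1,k}$, taken as $1$ at zero. Define $\gamma_1=1$ and
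$$\gamma_k=1+(1+|\phi_{k-1,k}|)\gamma_{k-1}+\sum_{i\le k-2}|\phi_{ik}-s_k\phi_{i,k-1}|\,\gamma_i.\tag{4}$$

**Proposition 2.** *We have $\Lambda^2\ge\sum_k\nu_k^2\gamma_k^2$. In particular,*
$$\Lambda\ge\Big(\frac{p^3}{3\kappa}\Big)^{1/2}\qquad\text{and}\qquad\Lambda\ge\gamma_p\ge\prod_{i<p}(1+|\phi_{i,i+1}|).$$

The coefficient of $\gamma_{k-1}$ in (4) is already one for an orthogonal design. Grouping is thus on the boundary of exponential growth before any correlation is introduced.

**Corollary 1.** *For $\tau>0$, let $D_\tau$ be the least number of predictors that must be deleted so that every remaining pair has absolute partial correlation at most $\tau$, given the other remaining predictors. Then $\Lambda\ge(1+\tau)^{D_\tau/2}$.*

For bounded $\kappa$ and fixed $\tau$, a price polynomial in $p$ therefore forces $D_\tau=O(\log p)$.

### 4.2 Stationary Correlation

**Theorem 3.** *Let $C=(c_{|j-k|})_{j,k\le p}$, where $(c_j)$ is a fixed correlation sequence with spectral density bounded away from zero and infinity.*

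*(a) If $c_j\ne0$ for some $j\ge1$, there are constants $0<c<c'<\infty$ such that $e^{cp}\le R(X)\le e^{c'p}$ for all large $p$.*

*(b) If $c_j=r^j$ with $0<|r|<1$, then for every $p\ge2$,*
$$\Lambda\ge\rho^{p-1},\qquad \rho=\tfrac12\Big\{1+|r|+\sqrt{(1+|r|)^2+4|r|}\Big\}.$$

### 4.3 Independent Gaussian Predictors

Chance correlations have a similar effect. Let the columns of $X$ be independent and uniform on the unit sphere of $\mathbb R^n$. These are independent Gaussian predictors after scaling, and centering them only replaces $n$ by $n-1$. The price is evaluated at the realized design.

**Theorem 4.** *Let $p\to\infty$ with $p\le n/2$. Each of the following holds with probability tending to one.*

*(a) If $p=o(n^{1/4})$, then for an absolute constant $c>0$,*
$$c\,p^{3/2}/\log p\le R(X)\le16\,p^{3/2}\sqrt{\log2p}.$$
*The upper bound is achieved by PACS with equal weights, which is an OSCAR penalty.*

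*(b) If $p/n^{1/4}\to\infty$, then*
$$R(X)\ge\frac{p^{3/2}}{\log p}\exp\Big(\frac{p}{200\,n^{1/4}}\Big).$$

Below the threshold, no convex penalty built from the design improves on OSCAR by more than logarithmic factors. Once $p/(n^{1/4}\log n)\to\infty$, every such penalty has a price larger than any power of $n$.

**Remark 2.** These costs are caused by grouping. For the designs of Theorem 3(b) with fixed $r$, the LASSO recovers the support of every sufficiently separated $\beta$ with probability at least $3/4$ and error $O(\sqrt{p\log p})$. The same is true, with probability tending to one, for the designs of Theorem 4 when $p=o(\sqrt n)$.

## 5 Numerical Example

Take $C_{jk}=0.7^{|j-k|}$, the correlation structure in Example 2 of Sharma et al. (2010). Then $\kappa<33$ and $\rho>2.042$. The table evaluates Theorems 2 and 3 and Proposition 1. Its entries are proved bounds in units of $\sigma$, not simulation results.

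| $p$ | Lower bound on $R(X)$ | Error bound for adaptive PACS |
|---|---|---|
| 20 | $9\times10^3$ | 8.5 |
| 30 | $10^7$ | 9.5 |
| 50 | $10^{13}$ | 11.1 |

The middle column applies to all non-adaptive PACS weights, to SLOPE, and to any finite convex penalty tailored to this matrix.

## 6 Discussion

Knowledge of the design is enough for consistent group identification when $p$ is fixed. As $p$ grows, it cannot replace adaptive weights. The loss is exponential under the stationary correlations of Theorem 3, and it is superpolynomial for independent predictors slightly beyond $p=n^{1/4}$.

The lower bounds concern the worst coefficient vector, which may be very large and may depend on $X$ and $f$. They do not cover nonconvex penalties, other losses, or thresholding after estimation. We give no efficient algorithm for evaluating $N$. Above the Gaussian threshold, our results place $\log R(X)$ between constant multiples of $p/n^{1/4}$ and $p$, and its exact order remains open.

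## Appendix

A unit normal to $H_\alpha$ is $a_\alpha=\Theta\alpha/(\alpha^T\Theta\alpha)^{1/2}$. We have $\alpha^T\Theta\alpha\le2\kappa$, and hence $|\alpha^Tb|\le\sqrt{2\kappa}\|b\|$. A *flat* is an intersection of members of $\mathcal H$, the empty intersection being $\mathbb R^p$.

The vector $z=\tilde\beta-\beta$ is standard Gaussian for $\langle\cdot,\cdot\rangle$, so Gaussian concentration gives $\Pr(\|z\|>B)\le e^{-9/2}<0.012$. The loss in (1) equals $\frac12\|\tilde\beta-b\|^2$ up to a constant. Thus $\tilde\beta-\hat\beta$ is a subgradient of $\lambda f$ at $\hat\beta$. If $L$ is a flat containing $\beta$ and $u=b-\Pi_Lb$, then
$$\tfrac12\|\tilde\beta-b\|^2-\tfrac12\|\tilde\beta-\Pi_Lb\|^2=\tfrac12\|u\|^2-\langle z,u\rangle.\tag{5}$$

**Proof of Theorem 1.** For a fixed sequence of hyperplanes, path length is a seminorm of the starting point. The hyperplanes intersect only at zero, so $N$ is a norm once it is known to be finite. Prefixing a step to a path gives (3), and summing (3) along a path gives minimality. It remains to construct a function $V\ge0$ that satisfies (3) and $V(x)\le(36\sqrt\kappa)^p\|x\|$.

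*Step 1: weights for the flats.* For a flat $L\not\subset H$, where $H$ has unit normal $a$, put $s(L,H)=\|\Pi_La\|\in(0,1]$. Let $\omega(L)$ be the maximum of $\prod_i25/s(L_{i-1},H_i)$ over strictly decreasing chains $L_i=L_{i-1}\cap H_i$ from $\mathbb R^p$ to $L$. Then $\omega(\mathbb R^p)=1$ and
$$\omega(L\cap H)\ge25\,\omega(L)/s(L,H).$$
In particular the largest weight is $W=\omega(\{0\})$.

Along a chain ending at $\{0\}$, the product of the numbers $s(L_{i-1},H_i)$ is the volume spanned by the $p$ unit normals. This volume is
$$\frac{|\det(\alpha_1,\dots,\alpha_p)|\,(\det\Theta)^{1/2}}{\prod_i(\alpha_i^T\Theta\alpha_i)^{1/2}}\ge(2\kappa)^{-p/2},$$
because the first determinant is a nonzero integer and $\det C\le1$. Hence $W\le(36\sqrt\kappa)^p$.

Put $\psi_L(x)=\operatorname{dist}(x,L)/\omega(L)$, and define
$$U_t(x)=\min_{L:\,\omega(L)\ge t}\psi_L(x),\qquad V(x)=\int_0^W t\,U_t(x)\,dt.$$
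The function $U_t$ is $(1/t)$-Lipschitz and is at most $\|x\|/W$. So $V(x)\le W\|x\|/2$.

*Step 2: the level at which a projection acts.* Fix $x$ and $H$ with $d=\operatorname{dist}(x,H)>0$, and put $x'=\Pi_Hx$. For $L\not\subset H$, write $e=\operatorname{dist}(x,L)$ and $s=s(L,H)$. Then
$$\operatorname{dist}(x,L\cap H)^2=e^2+\frac{\langle a,\Pi_Lx\rangle^2}{s^2}\le e^2+\frac{(d+e\sqrt{1-s^2})^2}{s^2}\le\frac{(d+e)^2}{s^2}.$$
It follows that $\psi_{L\cap H}(x)\le(d+e)/(25\omega(L))$.

Among the flats $L\not\subset H$ with $\psi_L(x)=U_{\omega(L)}(x)$, choose one of largest weight $\tau\ge1$. Such flats exist, since $\mathbb R^p$ is one. For the chosen flat, $e/\tau\le(d+e)/(25\tau)$, so $e\le d/24$. Using $L\cap H$ as a candidate gives $25\tau\le W$ and
$$U_t(x)\le d/(24\tau)\qquad\text{for }t\le25\tau.\tag{6}$$

*Step 3: descent.* For $t>\tau$, let $L_t$ attain $U_t(x)$. It also attains the minimum at level $\omega(L_t)>\tau$, so $L_t\subset H$ by the choice of $\tau$. Therefore $\operatorname{dist}(x',L_t)^2=\operatorname{dist}(x,L_t)^2-d^2$, and
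$$U_t(x)-U_t(x')\ge\frac{d^2}{2\,\omega(L_t)^2\,U_t(x)}>0.\tag{7}$$

Suppose first that $\omega(L_t)\le3\tau$ for all $t\in(\tau,2\tau]$. By (6) and (7), these levels lower $V$ by at least
$$\int_\tau^{2\tau}\frac{12d\tau}{9\tau^2}\,t\,dt=2d\tau.$$
Otherwise one of these minimizers has weight $\omega_0>3\tau$. It remains a minimizer throughout $[2\tau,\omega_0]$, with value at most $d/(24\tau)$. Those levels lower $V$ by at least $6d\tau(1-4\tau^2/\omega_0^2)\ge2d\tau$.

The other levels above $\tau$ do not raise $V$, by (7). The levels $t\le\tau$ raise it by at most $d\tau$, by the Lipschitz bound. Thus $V(x)-V(x')\ge d\tau\ge d$. □

**Proof of Proposition 1.** Assume $\|z\|\le B$, and let $L$ be the smallest flat containing $\beta$. Any $b$ can be moved into $L$ by zeroing the coordinates where $\beta$ vanishes and matching each other coordinate, with the appropriate sign, to the first member of its group. Since $\|\cdot\|\le|\cdot|_1$, this gives
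$$\operatorname{dist}(b,L)\le\sum_{\alpha\notin\mathcal A(\beta)}|\alpha^Tb|.$$

The contrasts outside $\mathcal A(\beta)$ have $w_\alpha\ge1/(\sqrt{2\kappa}B)$. Their contribution to $\lambda f(b)$ is therefore at least $(B+1)\operatorname{dist}(b,L)$, and it vanishes on $L$. The contribution of the remaining contrasts has Lipschitz constant at most
$$\frac{\lambda p^2\sqrt{2\kappa}}{\operatorname{gap}(\beta)-\sqrt{2\kappa}B}\le1.$$
By (5), projection onto $L$ strictly lowers the objective at every $b\notin L$. So $\hat\beta\in L$. On $L$ the penalty is $1$-Lipschitz, which gives $\|\hat\beta-\Pi_L\tilde\beta\|\le1$ and $\|\hat\beta-\beta\|\le B+1$. The gap exceeds $\sqrt{2\kappa}(B+1)$, so no nonzero contrast is estimated as zero. □

The proof of Theorem 2 uses two lemmas.

**Lemma 1.** *Let $f$ be a norm satisfying (3), with $f\le G\|\cdot\|$. If $\max_\alpha|\langle z,a_\alpha\rangle|\le\lambda$, then $\mathcal A(\hat\beta)\subset\mathcal A(\beta)$ and $\|\hat\beta-\beta\|\le2\lambda G$. If also $\operatorname{gap}(\beta)>2\lambda G\sqrt{2\kappa}$, the two structures are equal.*

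*Proof.* Fix a flat $L$ and a point $b$, and project cyclically onto the hyperplanes containing $L$. By (3), the step lengths $d_i$ are summable, so the sequence converges. Its limit lies in $L$ and every step is orthogonal to $L$, so the limit is $\Pi_Lb$. Each step is a multiple of some $a_\alpha$. Therefore
$$\langle z,b-\Pi_Lb\rangle\le\lambda\sum_id_i\le\lambda\{f(b)-f(\Pi_Lb)\}.\tag{8}$$

Take $L$ to be the smallest flat containing $\beta$. Then (5) and (8) give $\hat\beta\in L$. Taking instead $L=\{0\}$ in (8) gives $\|z\|\le\lambda G$. Also $\|\tilde\beta-\hat\beta\|\le\lambda G$, because this vector is a subgradient of $\lambda f$. The error bound follows, and the gap condition keeps all nonzero contrasts nonzero. □

**Lemma 2.** *Let $f$ be finite and convex, let $0<\eta\le1$, and let $D$ and $\Delta$ be positive and finite. Suppose that for every $H\in\mathcal H$, each of its two unit normals $a$, and every $\beta\in H\cap\Delta\mathbb Z^p$, there are a point $b\in H$ and a nonzero subgradient $g$ of $f$ at $b$ with*
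$$\|b-\beta\|\le D,\qquad\langle g,a\rangle\ge\eta\|g\|.$$
*Then $\eta\Lambda\le\ell/2$.*

*Proof. Step 1: approximate invariance of level sets.* The set $H\cap\Delta\mathbb Z^p$ is a full rank lattice in $H$. So there is a constant $D'$ such that, for every $H$ and $a$, each point of $H$ is within $D'$ of a point $b$ as in the hypothesis.

Take any $u$, put $d=\operatorname{dist}(u,H)$, and take $\delta\in H$ with $\|\delta\|\le\eta d$. We claim that some $b$ satisfies
$$f(b)\le f(u),\qquad\|b-\Pi_Hu-\delta\|\le2D'/\eta.\tag{9}$$
If $\eta d\le D'$, take $b=u$. Otherwise orient $a$ so that $u=\Pi_Hu+da$. Choose $b$ as in the hypothesis within $D'$ of $\Pi_Hu+(1-D'/(\eta d))\delta$. The distance bound in (9) holds, and $\|b-\Pi_Hu\|\le\eta d$. Hence
$$f(u)-f(b)\ge\langle g,u-b\rangle\ge d\langle g,a\rangle-\eta d\|g\|\ge0.$$

*Step 2: passage to a seminorm.* Since $f$ has a nonzero subgradient, it is unbounded above. Let $S_m=\{f\le f(0)+m\}$, and let $t_m$ be the radius of the largest ball about zero contained in $S_m$. Then $t_m<\infty$, and $t_m\to\infty$ because $f$ is bounded on balls.

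The set $S_m/t_m$ contains the unit ball and has a boundary point $v_m$ of norm one. It therefore lies in $\{u:\langle v_m,u\rangle\le1\}$. Pass to a subsequence with $v_m\to v$, and let $K$ be the set of limits of sequences $u_m\in S_m/t_m$. Then $K$ is convex, contains the unit ball, and lies in $\{u:\langle v,u\rangle\le1\}$.

Fix $e\in H$ with $\|e\|\le1$. Dividing (9) by $t_m$ shows that $K$ is invariant under $u\mapsto\Pi_Hu+\eta\operatorname{dist}(u,H)e$. Since $-e$ is also allowed, $K\cap(-K)$ is invariant too. Its gauge $P$ is a seminorm with $P\le\|\cdot\|$ and $P(v)=1$, and
$$P(\Pi_Hu+\delta)\le P(u)\qquad\text{if }\delta\in H,\ \|\delta\|\le\eta\operatorname{dist}(u,H).\tag{10}$$

*Step 3: the seminorm is not small in any direction.* Taking $\delta=0$ in (10) gives, for every $\alpha$ and $u$,
$$|\langle a_\alpha,u\rangle|P(a_\alpha)=P(u-\Pi_{H_\alpha}u)\le2P(u).\tag{11}$$
Write $a_j=a_{e_j}$. For $j<k$, choose $\alpha=e_k+se_j$ with $s=\pm1$ and $s\Theta_{jk}\ge0$. Then $|\langle a_\alpha,a_j\rangle|\ge(\Theta_{jj}/\alpha^T\Theta\alpha)^{1/2}\ge(2\kappa)^{-1/2}$, and the same holds for $k$. Two applications of (11) give
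$$\max_jP(a_j)\le8\kappa\min_jP(a_j).$$

Now $v=\sum_j(Cv)_j\Theta_{jj}^{1/2}a_j$, and the absolute values of these coefficients sum to at most $\sqrt{p\kappa}$. So $\max_jP(a_j)\ge(p\kappa)^{-1/2}$. Also, every $u$ satisfies
$$\max_j|\langle a_j,u\rangle|=\max_j|u_j|\,\Theta_{jj}^{-1/2}\ge\|u\|/\sqrt{p\kappa}.$$
A further application of (11) yields $P(u)\ge\|u\|/Q$, where $Q=16p\kappa^2$.

*Step 4: paths are short.* Consider a path with $\|u_0\|=1$ and step lengths $d_i\le1$. The norms $\|u_i\|$ do not increase. Taking $\delta=\eta d_iu_i$ in (10) gives
$$P(u_{i-1})\ge(1+\eta d_i)P(u_i)\ge2^{\eta d_i}P(u_i).$$
If $k$ is the last index with $\|u_k\|\ge1/2$, then $\eta\sum_{i\le k}d_i\le\log_2(2Q)$. The next step has length at most one, and the rest of the path has length at most $\Lambda/2$. Hence
$$\Lambda\le\eta^{-1}\log_2(2Q)+1+\Lambda/2.$$
Since $\Lambda<\infty$ and $\eta\le1$, we obtain $\eta\Lambda\le2\log_2(4Q)=\ell/2$. □

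**Proof of Theorem 2.** (a) For $\lambda=2\sqrt{\log2p}$, the noise condition of Lemma 1 fails with probability at most $p^2e^{-\lambda^2/2}=1/4$. Lemma 1 with $f=N$ and $G=\Lambda$ gives the upper bound.

For the lower bound, assume (2). Fix $H$, a unit normal $a$, and $\beta\in H\cap\Delta\mathbb Z^p$, so that $\operatorname{gap}(\beta)\ge\Delta$. The event in (2) occurs together with $\langle z,a\rangle\ge1/2$ and $\|z\|\le B$ with probability at least $0.75-0.692-0.012>0$.

At such an outcome $\hat\beta\in H$, and $g=\tilde\beta-\hat\beta$ satisfies
$$\langle g,a\rangle=\langle z,a\rangle\ge\tfrac12,\qquad\|g\|\le R+B.$$
In particular $g\ne0$, so $\lambda>0$ and $g/\lambda$ is a subgradient of $f$ at $\hat\beta$. Lemma 2 with $\eta=1/(2(R+B))$ gives $\Lambda\le\ell(R+B)$.

(b) Take $\beta=\Delta e_j$. With positive probability the structure is correct and $|\langle z,e_j\rangle|\le1$. Then $\hat\beta=te_j$ with $t\ne0$. By homogeneity of $f$,
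$$|t|\lambda f(e_j)=\langle\tilde\beta-\hat\beta,\hat\beta\rangle\le|t|(\Delta+1).$$
This holds for each $j$, so $\lambda f\le G\|\cdot\|$ with $G=(\Delta+1)\sqrt{p\kappa}$. Consequently $\|\tilde\beta-\hat\beta\|\le G$ for all data. The argument for (a) now applies with $D=G+B$ and $\eta=1/(2G)$, and gives $\Lambda\le\ell G$. □

**Proof of Proposition 2.** Put $v_i=e_i-\sum_{k>i}\phi_{ik}e_k$. The vector $Xv_i$ is the regression residual of $\mathbf x_i$, so the $v_i$ are orthogonal and $\|v_i\|=\nu_i$. Put $g_i=v_i/\nu_i^2$.

Use the contrasts $\alpha_1=e_1$ and $\alpha_k=e_k-s_ke_{k-1}$, and write $H_k=H_{\alpha_k}$ and $\mu_{ki}=\alpha_k^Tv_i$. The normal $h_k=\Theta\alpha_k$ has the expansion
$$h_k=g_k+\sum_{i<k}\mu_{ki}g_i,$$
so $\|h_k\|\ge\|g_k\|\ge1$. In this notation (4) reads $\gamma_k=1+\sum_{i<k}|\mu_{ki}|\gamma_i$.

Let $L_k=H_1\cap\dots\cap H_k$, which is the span of $g_{k+1},\dots,g_p$. We prove by induction on $k$ that every $x=\sum_ic_ig_i$ satisfies
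$$N(x)-N(\Pi_{L_k}x)\ge\sum_{i\le k}\gamma_i|c_i|.\tag{12}$$
The case $k=0$ is trivial. Assume (12) for $k-1$. It then suffices to treat $x=x^\circ+cg_k$ with $x^\circ\in L_k$.

Put $\theta=\|g_k\|^2/\|h_k\|^2\in(0,1]$. Then $\Pi_{H_k}x=x-\theta ch_k$, and by (3) this step lowers $N$ by at least $\theta|c|$. Projecting the result onto $L_{k-1}$ gives $x^\circ+(1-\theta)cg_k$. By the induction hypothesis, this lowers $N$ by at least a further $\theta|c|\sum_{i<k}|\mu_{ki}|\gamma_i$. Thus
$$N(x^\circ+cg_k)-N(x^\circ+(1-\theta)cg_k)\ge\theta|c|\gamma_k.$$
Repeating, summing the geometric series and using continuity of $N$ proves (12).

Take $k=p$ and maximize over $\|x\|^2=\sum_ic_i^2/\nu_i^2=1$. This gives $\Lambda^2\ge\sum_k\nu_k^2\gamma_k^2$. The particular bounds follow from $\gamma_k\ge k$ and $\gamma_k\ge(1+|\phi_{k-1,k}|)\gamma_{k-1}$. □

**Proof of Corollary 1.** The squared partial correlation of a pair is the product of its two partial regression coefficients. If the partial correlation exceeds $\tau$ in absolute value, so does one of those coefficients. Place the pair next in the ordering, in the order that makes this coefficient $\phi_{i,i+1}$. Delete the pair and repeat with the remaining predictors. When no such pair is left, at least $D_\tau$ predictors have been deleted. Each deleted pair contributes a factor of at least $1+\tau$ to the product in Proposition 2. □

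**Proof of Theorem 3.** (a) The eigenvalues of $C$ lie between two fixed positive constants, so $\kappa$ is bounded. Theorems 1 and 2 give the upper bound.

Let $(\xi_j)$ be a stationary sequence with the given correlations. The projections of $\xi_0$ on the spans of $\xi_1,\dots,\xi_m$ converge in mean square as $m\to\infty$. By the eigenvalue bound, their coefficient vectors converge in $\ell_2$ to a sequence $(\phi_j)$. This limit is nonzero because some $c_j$ is nonzero. Let $h$ be the first index with $\phi_h\ne0$.

We have $\phi_{i,i+j}\to\phi_j$ as $p-i\to\infty$, and the sequence $\gamma_k$ is increasing. Hence there is a constant $m_0$ such that (4) gives
$$\gamma_k\ge\gamma_{k-1}+\tfrac12|\phi_h|\gamma_{k-h}\ge(1+\tfrac12|\phi_h|)\gamma_{k-h}\qquad(h<k\le p-m_0).$$
For $h=1$ this uses the second term of (4). For $h>1$ it also uses the term $i=k-h$ and the fact that $\phi_{h-1}=0$. So $\gamma_{p-m_0}$ grows exponentially in $p$, and Proposition 2 and Theorem 2 give the lower bound.

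(b) Here $\phi_{i,i+1}=r$ and all other coefficients vanish. Thus $\gamma_1=1$, $\gamma_2=2+|r|\ge\rho$, and
$$\gamma_k\ge(1+|r|)\gamma_{k-1}+|r|\gamma_{k-2}.$$
Since $\rho^2=(1+|r|)\rho+|r|$, induction gives $\Lambda\ge\gamma_p\ge\rho^{p-1}$. □

**Proof of Theorem 4.** (a) Given $\mathbf x_j$, the correlations $C_{jk}$, $k\ne j$, are independent with second moment $1/n$. So $\sum_{k\ne j}|C_{jk}|$ has mean at most $p/\sqrt n=o(1/p)$ and variance at most $p/n$. By Chebyshev's inequality and a union bound, all $p$ such sums are at most $1/(5p)$, except with probability $O(p^4/n)\to0$. On this event $\kappa\le2$, and the Neumann series gives
$$|(\Theta-I)u|_1\le|u|_1/(4p)\qquad\text{for all }u.\tag{13}$$
The lower bound follows from Proposition 2 and Theorem 2.

For the upper bound, take
$$f(b)=\sum_{\alpha\in\mathcal M}|\alpha^Tb|=\sum_j(2j-1)|b|_{(j)},$$
where the absolute coordinates are sorted increasingly. Then $f(b)\le2p|b|_1$ and $f(b)\le(4p^3/3)^{1/2}|b|$. By (13), the eigenvalues of $\Theta$ are at most $9/8$, so $3f\le4p^{3/2}\|\cdot\|$.

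Euclidean reflection in $H_\alpha$ is a signed permutation of the coordinates. It therefore preserves the convex function $f(b)-|\alpha^Tb|$. For $x\in H_\alpha$, it follows that $f(x+t\alpha)\ge f(x)+|t||\alpha|^2$.

Write any $b$ as $x+t\Theta\alpha$ with $x=\Pi_{H_\alpha}b$. Using (13) and $|\alpha|_1=|\alpha|^2$, we get
$$f(b)\ge f(x+t\alpha)-2p|t|\,|(\Theta-I)\alpha|_1\ge f(x)+\tfrac12|t||\alpha|^2.$$
Also $\operatorname{dist}(b,H_\alpha)=|t|(\alpha^T\Theta\alpha)^{1/2}\le\frac32|t||\alpha|^2$. So $3f$ satisfies (3). Lemma 1 with $G=4p^{3/2}$ and $\lambda=2\sqrt{\log2p}$ gives the upper bound.

(b) The singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Its column lengths are uniformly $\sqrt n(1+o_p(1))$. Hence $\kappa\le35$ with probability tending to one.

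*Step 1: reversing the recursion.* Use the notation from the proof of Proposition 2, and put $q=\lfloor p/3\rfloor$. Define
$$m_{2q}=1,\qquad m_i=\sum_{i<k\le2q}|\mu_{ki}|m_k\quad(i<2q).$$
This is the transpose of the triangular system (4), so $\gamma_{2q}=\sum_{i\le2q}m_i$. Since $|\mu_{i+1,i}|\ge1$, we have $m_i\ge m_{i+1}$, and so $\gamma_{2q}\ge qm_q$. Proposition 2 and the monotonicity of $\gamma_k$ give
$$\Lambda\ge\kappa^{-1/2}q^{3/2}m_q.\tag{14}$$

*Step 2: the gain from one column.* Reveal the columns in the order $\mathbf x_p,\mathbf x_{p-1},\dots$, and condition on $Z=(\mathbf x_{i+1},\dots,\mathbf x_p)$. This fixes $m_k$ for $k>i$ and $\alpha_k$ for $k\ge i+2$. For the latter indices, regard $\alpha_k$ as a vector on coordinates $i+1,\dots,p$. Then
$$\mu_{ki}=-\zeta_k^T\mathbf x_i,\qquad\zeta_k=Z(Z^TZ)^{-1}\alpha_k.$$
Since $\mathbf x_k^T\zeta_k=1$, we have $|\zeta_k|\ge1$.

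A coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. So the event $|\mu_{ki}|<1/(4\sqrt n)$ has conditional probability at most $1/4$. Apply Markov's inequality to the total weight $m_k$ of the indices for which this event occurs. With conditional probability at least $1/2$,
$$m_i\ge m_{i+1}+\frac1{8\sqrt n}\sum_{k=i+2}^{2q}m_k.\tag{15}$$

*Step 3: doubling.* Put $h=\lceil4n^{1/4}\rceil$ and $J=\lfloor q/(2h)\rfloor$. Fix $t=2q-2hj$ with $0\le j<J$, and condition on $\mathbf x_t,\dots,\mathbf x_p$. For each of the $h$ indices $t-2h\le i\le t-h-1$, the sum in (15) is at least $hm_t$.

The number of these indices that satisfy (15) stochastically dominates a Binomial$(h,1/2)$ variable. It is therefore at least $h/2$ with probability at least $1/2$. In that case
$$m_{t-2h}\ge m_t\Big(1+\frac{h^2}{16\sqrt n}\Big)\ge2m_t.$$

The number of doublings over the $J$ blocks thus dominates a Binomial$(J,1/2)$ variable. By Hoeffding's inequality, $m_q\ge2^{J/4}$ with probability at least $1-e^{-J/8}$. Finally, $J\sim p/(24n^{1/4})\to\infty$ and $(\log2)/96>1/200$. Combining (14) with Theorem 2 proves (b), because the spare exponential factor absorbs the constants and the term $\sqrt p+3$. □

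**Proof of Remark 2.** Suppose that $\sum_{k\ne j}|\Theta_{jk}|\le(1-\delta)\Theta_{jj}$ for all $j$, with $\delta>0$. Projection onto $H_{e_j}$ sends $b$ to $b-(b_j/\Theta_{jj})\Theta e_j$, and lowers $|b|_1$ by at least $\delta|b_j|$. Since $\Theta_{jj}\ge1$, this is at least $\delta\operatorname{dist}(b,H_{e_j})$. The proof of Lemma 1, restricted to the coordinate hyperplanes, then applies to $f=|\cdot|_1/\delta$ with $G=\sqrt{p\kappa}/\delta$.

In Theorem 3(b), $\Theta$ is tridiagonal and we may take $\delta=1-2|r|/(1+r^2)$. For the Gaussian design with $p=o(\sqrt n)$, the Chebyshev argument above gives $\max_j\sum_{k\ne j}|C_{jk}|\le1/5$ with probability tending to one. Then $\kappa\le3/2$ and we may take $\delta=3/4$. □
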